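# Spectral Convergence of Complexon Shift Operators and Hodge Laplacians of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexons are limits of dense simplicial complexes. Zhang, Jian, Ji, Tay and Wen proved that convergence in cut distance implies convergence of the eigenvalues of the complexon shift operator (CSO), which acts on vertex signals. We extend this theorem to signals on $k$-simplices for every $k$, and to Hodge Laplacians. The limit operators need not be compact. Their spectrum splits into $k+2$ strata determined by links, and we find the limiting eigenvalue distribution of an $n$-vertex complex at each of the scales $1,n,\dots,n^{k+1}$. Given cut convergence, these laws hold in all orders up to $k$ if and only if $k$ explicit homomorphism densities converge. For $k=0$ there is no condition, and the earlier theorem is recovered. For complexes sampled from an arbitrary measurable complexon, all the laws hold almost surely and the spectra converge in Hausdorff distance. We also prove convergence of the Fourier energy distribution of simplex signals.

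## I. Introduction

Topological signal processing studies data on the vertices, edges and higher faces of a simplicial complex. Its filters and Fourier transforms are built from adjacency operators and Hodge Laplacians [2]. To transfer a filter between large complexes, one needs to know how the spectra of these operators behave in the limit. Two lines of work bear on this question.

The first uses limit objects. The normalized eigenvalues of dense graphs converge under cut convergence [3]. Roddenberry and Segarra [4] introduced complexons as limits of simplicial complexes, and Zhang et al. [1, Theorem 1] proved that the eigenvalues of the CSO converge under cut convergence. Backhausz, Kuehn, van der Niet and Zucal [5] treated adjacency matrices and random walk Laplacians of hypergraphs, as well as matrices that require stronger cut norms. In these spectral results the operator comes from a weighted graph on the vertices, so edge flows and higher-order signals are not covered.

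The second line treats operators on faces directly. Garland's method [6] bounds eigenvalues by means of links. On high-dimensional expanders the spectrum clusters in narrow strips [7], [8], and Alev and Lau [9] bound the number of large eigenvalues by the spectral gaps of links. For homogeneous random complexes, the location and fluctuations of eigenvalues are studied in [10]–[13]. These results give inequalities, or assume expansion or constant face probabilities. To our knowledge, the higher-order spectra associated with a general complexon have not been determined.

This paper determines them. The contributions are as follows:

- We define CSOs and Hodge Laplacians of every order on a complexon, and identify their essential spectrum through links.
- We prove a trace formula that reduces eigenvalue counts of a finite complex to those of its links, without assuming expansion.
- We prove eigenvalue convergence at every scale under a necessary and sufficient condition. The vertex case contains [1, Theorem 1].
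- We prove almost sure convergence of the whole spectrum for sampled complexes, and convergence of Fourier energy distributions.

Several ideas are borrowed. The description of the essential spectrum and the expansion over subsets of variables are modeled on the Hunziker–van Winter–Zhislin theorem for many-body operators [14, Sec. XIII.5]. The use of four-cycles to force convergence comes from [15] and, for weak-* limits of graphons, from [16]. Related counting results for quasirandom hypergraphs appear in [17], [18]. Our edge collapses are those of Wegner [19].

## II. Preliminaries

This section fixes notation for complexons, links and cut convergence.

### A. Complexons and Links

Let $\Omega$ be $[0,1]$ with Lebesgue measure, or $[N]=\{1,\dots,N\}$ with the uniform probability measure. A *complexon* is a finite family $W=(W_1,W_2,\dots)$ of symmetric Borel functions $W_r:\Omega^r\to[0,1]$. We index components by their number of variables and omit the index when it is clear.

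For a finite simplicial complex $K$, with one variable for each vertex, put
$$W[K](x)=\prod_{\emptyset\ne\sigma\in K}W(x_\sigma),\qquad t(K,W)=\int W[K].$$
Let $\Delta_r$ be the full simplex on $r$ vertices, $C_4$ the four-cycle, and $*$ the join of complexes. The *face densities* of $W$ are $w_r=W[\Delta_r]$, with $w_0=1$.

For $\rho\in\Omega^j$, the *link* $W^\rho$ is the complexon
$$W^\rho(y_1,\dots,y_r)=\prod_{\sigma\subseteq[j]}W(\rho_\sigma,y_1,\dots,y_r).$$
We write $\nu(y|\rho)=W^\rho(y)$ and $\kappa(y,z|\rho)=W^\rho(y,z)$ for its first two components. The definitions give $(W^\rho)^{\rho'}=W^{(\rho,\rho')}$ and
$$w_{j+1}(\rho,y)=w_j(\rho)\,\nu(y|\rho),\qquad \nu(z|\rho,y)=\nu(z|\rho)\,\kappa(y,z|\rho),\tag{1}$$
$$\int w_j(\rho)\,t(K,W^\rho)\,d\rho=t(\Delta_j*K,W).\tag{2}$$

A simplicial complex $F$ with vertex set $[N]$ is identified with the complexon on $[N]$ that equals $1$ on tuples of distinct vertices forming a face, and $0$ elsewhere.

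### B. Marginal Complexons

Fix $k\ge0$, the largest dimension on which signals are considered. Our operators use only $W_1,\dots,W_{k+2}$. As in [1], faces of a higher dimension $d\ge k+1$ can be taken into account by averaging. The *marginal complexon* $\overline W$ has $\overline W_r=W_r$ for $r\le k+1$, and
$$\overline W_{k+2}(x)=W(x)\int_{\Omega^{d-k-1}}\prod_\sigma W\big((x,z)_\sigma\big)\,dz,$$
where $\sigma$ runs over the index sets containing a coordinate of $z$. Thus $\overline w_{k+2}(x)=\int w_{d+1}(x,z)\,dz$.

A *weighted complex* is obtained from a simplicial complex by replacing its component in $k+2$ variables with any pointwise smaller or equal nonnegative symmetric function. This class contains all marginals $\overline F$.

### C. Cut Distance

A weighted complex on $[N]$ induces a step complexon on $[0,1]$ through the partition into $N$ equal intervals.

**Definition 1.** Let $W$ be a complexon on $[0,1]$ with $W_1\equiv1$. Weighted complexes $F_n$ *converge to $W$ in cut distance* if their induced complexons can be relabeled by measure-preserving bijections to give complexons $U_n$ whose face densities $u_{n,r}$ satisfy
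$$\sup_{I_1,\dots,I_r}\left|\int_{I_1\times\dots\times I_r}(u_{n,r}-w_r)\right|\to0\qquad(r\le k+2).$$
The supremum is over Borel sets, and we call their products *boxes*.

The limit object in [1] is the family $(w_r)$. For $k=0$, every such limit arises from a complexon $W$ as above. The same is true for $k=1$, because the triangle counting lemma gives $w_3(x,y,z)\le w_2(x,y)w_2(y,z)w_2(x,z)$. For $k\ge2$, the product form of $(w_r)$, which is that of the sampling model in [4], is part of our hypothesis. Cut convergence passes to marginals, by taking the extra sides of a box to be $[0,1]$.

## III. Complexon with Simplex Signals

We now define the operators. Let $0\le m\le k+1$ and $\mathcal L_m=L^2(\Omega^m,w_m\,dx)$. A *signal on $(m-1)$-simplices* is an antisymmetric function in $\mathcal L_m$.

Let $x^{i\to y}$ be the tuple $x$ with its $i$-th entry replaced by $y$, and $x^{\hat i}$ the tuple with that entry deleted. On $\mathcal L_m$ define
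$$Df(x)=f(x)\int\nu(y|x)\,dy,$$
$$A_if(x)=\int\nu(y|x)f(x^{i\to y})\,dy,\qquad B_if(x)=\int\nu(y|x^{\hat i})f(x^{i\to y})\,dy.$$
For fixed $\rho=x^{\hat i}$, (1) shows that $A_i$ and $B_i$ act on $L^2(\nu(y|\rho)dy)$ with the symmetric kernels $\kappa(\cdot,\cdot|\rho)$ and $1$. Hence $D$, $A_i$ and $B_i$ are self-adjoint contractions.

**Definition 2.** For real $\alpha,\beta,\gamma$, let $H_m(W)$ be the restriction of
$$\alpha D+\sum_{i=1}^m(\beta A_i+\gamma B_i)$$
to antisymmetric functions. The choice $(\alpha,\beta,\gamma)=(0,1,0)$ is the *CSO of order $m-1$*, denoted $T_m(W)$. For $m=0$, the operator $H_0(W)$ is the scalar $\alpha\int W_1$.

We have $\|H_m(W)\|\le M:=|\alpha|+m(|\beta|+|\gamma|)$. For $k=0$, the operator $T_1(\overline W)$ is the CSO at dimension $d$ of [1]. For a simplicial complex $F$ on $[N]$, the definition gives the usual operators on $(m-1)$-cochains:

| $(\alpha,\beta,\gamma)$ | $N\,H_m(F)$ |
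|---|---|
| $(0,1,0)$ | signed upper adjacency operator |
| $(1,-1,0)$ | up-Laplacian |
| $(0,0,1)$ | down-Laplacian |
| $(1,-1,1)$ | Hodge Laplacian (reduced when $m=1$) |

## IV. Links and Complexon Shift

This section relates the spectrum of $H_m(W)$ to the spectra of links. We suppress the dependence on $m,\alpha,\beta,\gamma$.

**Definition 3.** For $0\le j\le m$, let $\Sigma_j(W)$ be the smallest closed set that contains $\operatorname{spec}H_{m-i}(W^\rho)$ for every $j\le i\le m$ and $w_i$-almost every $\rho\in\Omega^i$. Put $\Sigma_{m+1}(W)=\emptyset$. For $g\in C_c(\mathbb R\setminus\Sigma_{j+1}(W))$, extended by zero, set
$$\mu_j^W(g)=\frac1{j!}\int w_j(\rho)\operatorname{tr}g\big(H_{m-j}(W^\rho)\big)\,d\rho.$$

The sets $\Sigma_j(W)$ decrease with $j$. We call $\Sigma_j(W)\setminus\Sigma_{j+1}(W)$ the *$j$-th stratum*.

**Proposition 1 (Spectrum of a Complexon).** The functional $\mu_j^W$ is a locally finite measure on $\mathbb R\setminus\Sigma_{j+1}(W)$ whose support is the $j$-th stratum. If $\Omega=[0,1]$, then
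$$\operatorname{spec}H_m(W)=\Sigma_0(W),\qquad \operatorname{spec}_{\rm ess}H_m(W)=\Sigma_1(W).$$

*Proof.* See Appendix A.

The next statement is the finite counterpart.

**Proposition 2 (Trace Formula).** Let $F$ range over weighted complexes, with $N$ the number of vertices.

1. Every point of $\Sigma_0(F)$ is within $M\sqrt{m!/N}$ of $\operatorname{spec}H_m(F)$.
2. Let $Z$ be closed, $g\in C_c(\mathbb R\setminus Z)$ and $\varepsilon>0$. There is a constant $C$ such that every $F$ with $\Sigma_{j+1}(F)\subseteq Z$ satisfies
$$\left|N^{-j}\operatorname{tr}g(H_m(F))-\mu_j^F(g)\right|\le\varepsilon+C/N.$$

*Proof.* See Appendix B.

## V. Filters and Fourier Transform

A continuous function $g$ defines the filter $g(H_m(W))$. Since $H_m(W)$ may have continuous spectrum, we describe the frequency content of a signal by a measure.

**Definition 4.** The *Fourier energy distribution* of a signal $\mathbf X$ is the measure $e_{W,\mathbf X}$ determined by
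$$\int g\,de_{W,\mathbf X}=\langle\mathbf X,g(H_m(W))\mathbf X\rangle.$$

Its mass at an eigenvalue is the sum of the squared Fourier coefficients of $\mathbf X$ in that eigenspace.

## VI. Convergence

We first treat deterministic sequences. For weighted complexes $F_n$, put
$$\Sigma_j^\infty=\bigcap_{n_0}\ \overline{\bigcup_{n\ge n_0}\Sigma_j(F_n)}.$$
This is the set of accumulation points of eigenvalues of links of faces with at least $j$ vertices.

**Theorem 1.** Let $F_n$ be weighted complexes on $N_n\to\infty$ vertices, and let $F_n\to W$ in cut distance. The following are equivalent.

**(a)** For $l=1,\dots,k$, we have $t(\Delta_l*C_4,F_n)\to t(\Delta_l*C_4,W)$.

**(b)** For $l=1,\dots,k$ and every $g\in C_c(\mathbb R\setminus\{0\})$,
$$N_n^{-l}\operatorname{tr}g\big(T_{l+1}(F_n)\big)\to\frac1{l!}\int w_l(\rho)\operatorname{tr}g\big(T_1(W^\rho)\big)\,d\rho.$$

**(c)** For all $1\le m\le k+1$, all $\alpha,\beta,\gamma$ and all $0\le j\le m$, we have $\Sigma_j(W)\subseteq\Sigma_j^\infty$ and
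$$N_n^{-j}\operatorname{tr}g\big(H_m(F_n)\big)\to\mu_j^W(g)\qquad\text{for every }g\in C_c(\mathbb R\setminus\Sigma_{j+1}^\infty).\tag{3}$$

*Proof.* See Appendix C.

For $k=0$, condition (a) is empty. The hypothesis of [1, Theorem 1] gives $\overline F_n\to\overline W$ in cut distance, by [1, Lemma 1] and [20, Theorem 8.13]. For $T_1$ we have $\Sigma_1^\infty=\{0\}$, so (3) with $j=0$ says that the ordered positive and negative eigenvalues converge. This is the conclusion of [1, Theorem 1]. The proof of (3) for $j=0$ does not use $N_n\to\infty$.

In every order, the case $j=0$ controls individual eigenvalues. In statements about Hausdorff distance we assume that $w_m$ is not almost everywhere zero.

**Corollary 1.** Assume the hypotheses of Theorem 1 and condition (a).

1. Each $\lambda\in\operatorname{spec}H_m(W)\setminus\Sigma_1^\infty$ is an isolated eigenvalue of finite multiplicity $r$. For every small $\delta>0$ and all large $n$, exactly $r$ eigenvalues of $H_m(F_n)$ lie in $(\lambda-\delta,\lambda+\delta)$.
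2. The accumulation points of the eigenvalues of $H_m(F_n)$ form the set $\operatorname{spec}H_m(W)\cup\Sigma_1^\infty$. The spectra converge to $\operatorname{spec}H_m(W)$ in Hausdorff distance if and only if $\Sigma_1^\infty\subseteq\operatorname{spec}H_m(W)$.

*Proof.* See Appendix C.

A single exceptional link can make $\Sigma_j^\infty$ larger than $\Sigma_j(W)$; see Section VII-C. We show that this almost surely does not happen under sampling.

Following [4], take independent uniform variables $\xi_v$ for $v\in[n]$ and $\theta_\sigma$ for $\emptyset\ne\sigma\subseteq[n]$. A set $\tau$ is a face of the *sampled complex* $F_n$ if $\theta_\sigma\le W(\xi_\sigma)$ for every nonempty $\sigma\subseteq\tau$. Missing components of $W$ are taken to be zero.

**Theorem 2 (Sampled Complexes).** Let $W$ be any complexon on $[0,1]$ with $W_1\equiv1$, and fix $m,\alpha,\beta,\gamma$. Almost surely:

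1. $\operatorname{spec}H_m(F_n)\to\operatorname{spec}H_m(W)$ and $\Sigma_j(F_n)\to\Sigma_j(W)$ in Hausdorff distance, for $0\le j\le m$.
2. $n^{-j}\operatorname{tr}g(H_m(F_n))\to\mu_j^W(g)$ for all $0\le j\le m$ and all $g\in C_c(\mathbb R\setminus\Sigma_{j+1}(W))$.

The same holds for the marginals $\overline F_n$ and $\overline W$.

*Proof.* See Appendix D.

By Proposition 1, every sufficiently small fixed interval around a point of the $j$-th stratum therefore contains $\Theta(n^j)$ eigenvalues. The growth exponent is always an integer. No continuity or positivity of $W$ is required.

Finally we consider signals. For graphons, Fourier convergence with repeated eigenvalues was studied in [21].

**Theorem 3 (Convergence of Fourier Energy).** Assume the hypotheses of Theorem 1 and condition (a). Let $\mathbf s_n$ be signals on the $(m-1)$-simplices of $F_n$, and let $\mathbf X_n$ be their step functions, relabeled as in Definition 1. Suppose that $\mathbf X\in L^2([0,1]^m)$ is antisymmetric and $\int u_{n,m}|\mathbf X_n-\mathbf X|^2\to0$. Then $e_{F_n,\mathbf s_n}\to e_{W,\mathbf X}$ weakly.

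*Proof.* See Appendix E.

Neither bandlimited signals nor simple eigenvalues are assumed. At a simple eigenvalue as in Corollary 1(1), the Fourier coefficient converges up to the sign of the eigenvector.

## VII. Examples

### A. Edge Signals for a Linear Complexon

Take $W_1=W_2\equiv1$ and $W_3(x,y,z)=(x+y+z)/3$, the complexon simulated in [1]. The operator $T_1(W^x)$ has rank two. In the orthonormal system $1,\sqrt{12}\,(y-\tfrac12)$, its matrix has diagonal entries $(x+1)/3$ and $0$, and off-diagonal entries $1/\sqrt{108}$. Its nonzero eigenvalues are
$$\lambda_\pm(x)=\tfrac16\Big(x+1\pm\sqrt{(x+1)^2+\tfrac13}\Big).$$

By Theorem 2, the sampled edge CSO has $(1+o(1))n$ eigenvalues near each band $\lambda_\pm([0,1])$, distributed as $\lambda_\pm(x)$ for uniform $x$. Only boundedly many eigenvalues lie outside a fixed neighborhood of the bands and $0$. The two vertex eigenvalues $\frac14\pm\frac{\sqrt{93}}{36}$ found in [1] are the values $\lambda_\pm(1/2)$.

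### B. Every Scale Occurs

Let $F$ be the join of $m$ sets of $N/m$ isolated vertices. Its top Hodge Laplacian is a Kronecker sum of $m$ all-ones matrices. After division by $N$, it has eigenvalue $1-j/m$ with multiplicity $\binom mj(N/m-1)^j$. In the limit, the $j$-th stratum is $\{1-j/m\}$ and has mass $\binom mj m^{-j}$.

### C. The Conditions Cannot Be Dropped

Let $F_n$ have all edges, and let its triangles be those of the random graph $G(n,1/2)$. Almost surely $F_n\to W=(1,1,\tfrac18)$ in cut distance; see [5, Example 4.3]. However,
$$t(\Delta_1*C_4,F_n)\to2^{-8}\ne2^{-12}=t(\Delta_1*C_4,W).$$
So (b) and (c) fail for $k=1$, although the vertex spectra converge. In particular, cut convergence over boxes does not imply convergence of all homomorphism densities. We do not use the equivalence of the two notions stated in [4].

Next, start with the complete two-dimensional complex. At one vertex $v$, keep only the triangles whose other vertices lie in a fixed half of the vertex set. These complexes converge to $W\equiv1$ and satisfy (a). We have $\operatorname{spec}T_2(W)=\{0,1\}$, while the link of $v$ puts $1/2$ in $\Sigma_1^\infty$. By Corollary 1, eigenvalues of $T_2(F_n)$ accumulate at $1/2$. Hence $\Sigma_{j+1}^\infty$ cannot be replaced by $\Sigma_{j+1}(W)$ in (3).

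## VIII. Conclusion

Eigenvalue convergence for vertex signals is the first case of a family of limit laws, one for each order and each scale. Under cut convergence, the laws up to order $k$ are equivalent to the convergence of $k$ numbers, and they hold almost surely for sampled complexes. Our results concern dense complexes and give no convergence rates. Rates, fluctuations and sparse limits for general complexons are not addressed here.

## Appendix A: Proof of Proposition 1

We begin with notation and two lemmas. For $S\subseteq[m]$, put
$$R_i=\beta A_i+\gamma B_i,\qquad G_S=\alpha D+\sum_{i\in S}R_i.$$
Let $P_S$ be the orthogonal projection onto functions antisymmetric in the variables of $S$. Write $G=G_{[m]}$ and $P=P_{[m]}$. Then $P_S$ commutes with $G_S$, and $P=P_SP$. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_2$.

Fix the variables outside $S$ at $\rho\in\Omega^j$, where $j=m-|S|$. Then $w_m(\rho,y)$ is $w_j(\rho)$ times the face density of $W^\rho$ at $y$, and $\nu(\cdot|\rho,y)$ is the function $\nu(\cdot|y)$ of $W^\rho$. So $G_S$, restricted to $\operatorname{ran}P_S$, is the direct integral of the operators $H_{m-j}(W^\rho)$ with respect to $w_j\,d\rho$. Consequently
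$$\Sigma_j(W)=\bigcup_{|S|\le m-j}\operatorname{spec}\big(G_S|_{\operatorname{ran}P_S}\big).\tag{4}$$
Links of links are links, so Fubini's theorem gives
$$\Sigma_i(W^\rho)\subseteq\Sigma_{j+i}(W)\quad\text{for }w_j\text{-almost every }\rho.\tag{5}$$
Here the sets $\Sigma_i(W^\rho)$ refer to $H_{m-j}$.

An edge of a complex is *free* if it lies in exactly one maximal face. *Collapsing* it deletes all faces containing it. A complex is *reducible* if successive collapses of free edges remove all its edges. We use two facts.

- **(R1)** If all faces containing a vertex lie in one face, the edges at that vertex can be collapsed one after another. In particular, simplices are reducible.
- **(R2)** If $K$ is reducible, so is $\Delta_j*K$. Indeed, perform the collapses of $K$ and then apply (R1).

A *word* is a product of letters $D,A_i,B_i$. Its *support* is the set of indices $i$ that occur. It is *full* if its support is $[m]$.

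**Lemma 1.** The complexes below do not depend on $W$, and their faces have at most $m+1$ vertices.

1. For each word $\omega$ there is a reducible complex $K_\omega$, with two ordered faces $x,y$ of $m$ vertices, such that $\langle f',\omega f\rangle=\int W[K_\omega]\,f'(x)f(y)$.
2. A full word has an integral kernel with values in $[0,1]$, relative to $w_m\,dx$.
3. If $\omega_1,\omega_2,\omega_3$ are full and $\pi$ permutes the variables, then $\operatorname{tr}(\omega_1\omega_2\omega_3\pi)=t(K,W)$ for a reducible complex $K$.

*Proof.* Start with an ordered list $x$ of $m$ living vertices and read $\omega$ from left to right.

- At $D$, a new vertex is born and then dies.
- At $A_i$, a new vertex is born, and then the $i$-th listed vertex dies and is replaced by it.
- At $B_i$, the $i$-th listed vertex dies first, and then its replacement is born.

Let $y$ be the final list, and let $K_\omega$ consist of all sets of simultaneously living vertices. In the formula for $\omega f(x)$, the birth of a vertex $z$ contributes the factor $\nu(z|\text{other living vertices})$. This is the product of $W$ over the faces whose youngest vertex is $z$. Every face not contained in $x$ therefore occurs exactly once, and $w_m(x)$ supplies the others. Applying (R1) to the vertices from youngest to oldest shows that $K_\omega$ is reducible. This proves part 1.

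If $\omega$ is full, then $x$ and $y$ are disjoint. The kernel is the product of $W$ over the faces contained in neither $x$ nor $y$, integrated over all other vertices. This proves part 2.

For part 3, the trace is the cyclic integral of three such kernels. It equals $t(K,W)$, where $K$ is obtained by gluing $K_{\omega_1},K_{\omega_2},K_{\omega_3}$ cyclically along their end faces, with one gluing twisted by $\pi$. The three gluing faces are disjoint.

Consider one piece, with end faces $x,y$. Call an edge *inner* if it lies in neither $x$ nor $y$. An inner edge belongs to no other piece, and at least one of its endpoints dies. Remove the inner edges in order of the first death of an endpoint. We check that each is free when its turn comes.

Let $vu$ be the current edge, with $v$ dying first, and let $\tau$ be the union of the remaining faces containing $vu$. Suppose $v'$ died before $v$. Then $v'\notin y$, and one of $v,u$ is outside $x$. Any edge from $v'$ to that vertex was inner and has already been removed, so $v'\notin\tau$. Also, no vertex of $\tau$ is born after $v$ dies. Hence all vertices of $\tau$ are alive just before $v$ dies, and $\tau$ is a face of the original piece. A removed edge inside $\tau$ would have to contain $v$, but every other vertex of $\tau$ is still joined to $v$. Thus $\tau$ is a remaining face, and $vu$ is free.

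After all three pieces are treated, only three disjoint simplices and isolated vertices remain. These are reducible by (R1). ∎

The next lemma approximates eigenvalue counts uniformly by homomorphism densities.

**Lemma 2.** Let $0\le j\le m$, let $Z$ be closed, and let $g\in C_c(\mathbb R\setminus Z)$ and $\varepsilon>0$. There are a constant $C$ and a finite linear combination $\Phi$ of densities $t(K,\cdot)$, with each $K$ reducible and having faces of at most $m-j+1$ vertices, such that the following hold.

1. For every complexon $U$ whose set $\Sigma_1(U)$, taken for $H_{m-j}$, lies in $Z$, the operator $g(H_{m-j}(U))$ has finite rank and
$$|\operatorname{tr}g(H_{m-j}(U))-\Phi(U)|\le\varepsilon.$$
2. For every weighted complex $F$ on $[N]$ with $\Sigma_{j+1}(F)\subseteq Z$ and face densities $w_r$,
$$\left|N^{-j}\operatorname{tr}g(H_m(F))-\frac1{j!}\int w_j(\rho)\Phi(F^\rho)\,d\rho\right|\le\varepsilon+\frac CN.$$

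*Proof.* We treat both cases together. In case 1 there are $m-j$ variables, $H=H_{m-j}(U)$, and we set $\Lambda=1$. In case 2 there are $m$ variables, $H=H_m(F)$, and $\Lambda=N^j$. In each case $G$ and $P$ refer to all the variables. Norms of functions are supremum norms on $[-M,M]$.

*Step 1: expansion over subsets.* For continuous $p$, define
$$\Gamma_S(p)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}p(G_{S'}),\qquad Q(p)=\sum_{|S|\ge m-j}\Gamma_S(p).$$
Then $p(G_S)=\sum_{S'\subseteq S}\Gamma_{S'}(p)$. The operator $Q(p)$ commutes with permutations, and $\|Q(p)\|\le3^m\|p\|$. For a polynomial $p$, inclusion–exclusion shows that $\Gamma_S(p)$ is a linear combination of words with support exactly $S$.

In case 2, $\mathcal L_m$ consists of the functions on ordered faces, with equal weights. By Lemma 1(2), applied to links, a word with support $S$ has matrix entries
$$0\le\omega(x,y)\le N^{-|S|}\,\mathbf 1\{x_i=y_i\text{ for all }i\notin S\}.\tag{6}$$
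Thus $\|\omega\|_2^2\le N^{m-|S|}$. In case 1, full words satisfy $\|\omega\|_2\le1$. In both cases, every polynomial $p$ satisfies
$$\|Q(p)\|_2^2\le c(p)\Lambda,\tag{7}$$
with $c(p)$ independent of $U$, $F$ and $N$.

*Step 2: polynomial approximation.* Choose a continuous $h$ with $0\le h\le1$, equal to $1$ on $\operatorname{supp}g$ and to $0$ on $Z$. By (4), $h(G_S)P_S=0$ whenever $|S|<m-j$. Hence $\Gamma_S(h)P=0$ for those $S$, and
$$h(H)=Q(h)\quad\text{on }\operatorname{ran}P.$$

Take a polynomial $p_0$ with $3^m\|h-p_0\|\le\frac12$. A unit vector $f$ in the spectral subspace of $H$ for $\operatorname{supp}g$ satisfies $h(H)f=f$, so $\|Q(p_0)f\|\ge\frac12$. By (7), this subspace has dimension at most $4c(p_0)\Lambda$.

Now take polynomials $p,q$, with $3^m\|h-p\|\le\eta\le1$. On $\operatorname{ran}P$ we have $\|Q(p)\|\le2$ and $\|h(H)^3-Q(p)^3\|\le7\eta$. There, $Q(p)^3$ has trace norm at most $2c(p)\Lambda$. Since $g=gh^3$,
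$$\left|\operatorname{tr}g(H)-\operatorname{tr}\big(q(G)Q(p)^3P\big)\right|\le\big(28\eta\|g\|c(p_0)+2\|g-q\|c(p)\big)\Lambda.$$
Choose first $\eta$, then $p$, and then $q$, so that the right side is at most $\varepsilon\Lambda$.

In case 1, put $\Phi(U)=\operatorname{tr}\big(q(G)\Gamma_{[m-j]}(p)^3P\big)$. By Lemma 1(3), $\Phi$ has the required form. This proves part 1.

*Step 3: the leading term in case 2.* Expand
$$q(G)Q(p)^3=\sum\Gamma_{S_0}(q)\Gamma_{S_1}(p)\Gamma_{S_2}(p)\Gamma_{S_3}(p),\qquad|S_1|,|S_2|,|S_3|\ge m-j.$$
By (6), a word with support $S$ satisfies $|\operatorname{tr}(\omega\pi)|\le N^{m-|S|}$ for every permutation $\pi$. So the terms with $|S_0\cup\dots\cup S_3|>m-j$ contribute $O(N^{j-1})$ to the trace against $P$. The other terms sum to $\sum_{|S|=m-j}q(G_S)\Gamma_S(p)^3$.

The entries of an ordered face are distinct. By (6), only permutations fixing every index outside $S$ contribute to the trace of the term for $S$. Therefore
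$$\operatorname{tr}\big(q(G_S)\Gamma_S(p)^3P\big)=\frac{(m-j)!}{m!}\operatorname{tr}\big(q(G_S)\Gamma_S(p)^3P_S\big)=\frac{(m-j)!}{m!}N^j\int w_j(\rho)\Phi(F^\rho)\,d\rho.$$
Summing over the $\binom mj$ sets $S$ proves part 2. ∎

We now prove Proposition 1. Apply Lemma 2(1) to the links, with $Z=\Sigma_{j+1}(W)$, as (5) permits. Outside a null set, $\rho\mapsto\operatorname{tr}g(H_{m-j}(W^\rho))$ is a uniform limit of bounded measurable functions. Thus $\mu_j^W$ is a well-defined positive functional, and hence a locally finite measure.

For $g\ge0$, we have $\mu_j^W(g)=0$ exactly when $g(H_{m-j}(W^\rho))=0$ for $w_j$-almost every $\rho$. This holds exactly when $g$ vanishes on $\Sigma_j(W)$, which identifies the support.

Let $\Omega=[0,1]$. Lemma 2(1) with $j=0$ gives $\operatorname{spec}_{\rm ess}H_m(W)\subseteq\Sigma_1(W)$. By (4), both remaining claims follow if, for $i\in S$ and $S'=S\setminus\{i\}$,
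$$\operatorname{spec}\big(G_{S'}|_{\operatorname{ran}P_{S'}}\big)\subseteq\operatorname{spec}_{\rm ess}\big(G_S|_{\operatorname{ran}P_S}\big).$$

Take $\lambda$ in the left side and a unit vector $f\in\operatorname{ran}P_{S'}$ with $\|(G_{S'}-\lambda)f\|\le\varepsilon$. Let $r_a$ be the Rademacher functions and put $f_a(x)=r_a(x_i)f(x)$. Then $f_a\to0$ weakly, and multiplication by $r_a(x_i)$ commutes with $G_{S'}$ and $P_{S'}$. For fixed $x^{\hat i}$, the operator $R_i$ is compact. Dominated convergence therefore gives $\|R_if_a\|\to0$, so
$$\limsup_a\|(G_S-\lambda)P_Sf_a\|\le\varepsilon.$$
For $b\ne i$, the products $r_a(x_i)r_a(x_b)$ tend to zero weak-*. Writing $\pi_{ib}$ for the transposition of $i$ and $b$, we get
$$\|P_Sf_a\|^2=\frac1{|S|}\Big(1-\sum_{b\in S'}\langle f_a,\pi_{ib}f_a\rangle\Big)\to\frac1{|S|}.$$
By Weyl's criterion, $\lambda$ is within $\varepsilon\sqrt m$ of the essential spectrum. Let $\varepsilon\to0$. ∎

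## Appendix B: Proof of Proposition 2

For part 1, let $\lambda$ be an eigenvalue of $H_{m-j}(F^\rho)$, where $\rho$ is an ordered face with $j$ vertices. Take $|S|=m-j$. Extend an eigenvector by zero to a function $f\in\mathcal L_m$ supported on the tuples that equal $\rho$ outside $S$. Then $G_Sf=\lambda f$.

For $i\notin S$ and fixed $x^{\hat i}$, the function $f$ is supported on one point, of mass at most $1/N$. The kernel of $R_i$ is bounded by $|\beta|+|\gamma|$, so $\|R_if\|\le(|\beta|+|\gamma|)N^{-1/2}\|f\|$. Hence
$$\|(G-\lambda)Pf\|\le MN^{-1/2}\|f\|.$$
Also, $\langle f,\pi f\rangle=0$ unless $\pi$ fixes all indices outside $S$. So $\|Pf\|^2=\frac{(m-j)!}{m!}\|f\|^2$, and part 1 follows.

For part 2, combine both parts of Lemma 2, with $\varepsilon/2$ in place of $\varepsilon$. Part 1 of that lemma applies to the links by (5). ∎

## Appendix C: Proof of Theorem 1 and Corollary 1

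We first show that the $k$ densities in (a) control all the densities we need.

**Lemma 3.** Assume cut convergence and (a). For every reducible $K$ whose faces have at most $k+2$ vertices, $U_n[K]\to W[K]$ weak-* in $L^\infty$. In particular,
$$t(K,F_n)\to t(K,W).\tag{8}$$

*Proof.* Call $K$ *good* if $U_n[K]\to W[K]$ weak-*. These functions are uniformly bounded, so it suffices to test on boxes. By cut convergence, a simplex together with isolated vertices is good.

For $0\le l\le k$ and $\rho\in[0,1]^l$, define operators on $L^2[0,1]$ by the kernels
$$X_n^\rho(y,z)=u_{n,l+2}(\rho,y,z),\qquad Y_n^\rho(y,z)=u_{n,l+1}(\rho,y)\,u_{n,l+1}(\rho,z)\,\kappa(y,z|\rho),$$
where $\kappa$ belongs to $W$. Put $E_n^\rho=X_n^\rho-Y_n^\rho$, and consider the statement
$$(\mathrm E_l):\qquad\int\operatorname{tr}\big((E_n^\rho)^4\big)\,d\rho\to0.$$
We will repeatedly use that the components of $U_n$ with at most $k+1$ variables take only the values $0$ and $1$.

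*Step 1: one collapse.* Suppose that $K'$ is obtained from $K$ by collapsing a free edge $yz$, whose maximal face $\rho yz$ has $l+2$ vertices. We claim that $K$ is good if $K'$ is good and $(\mathrm E_l)$ holds.

We have $W[K]=W[K']\,\kappa(y,z|\rho)$. Since $\rho y$ and $\rho z$ are faces of $K'$, we also have
$$U_n[K]-U_n[K']\,\kappa(y,z|\rho)=U_n[K']\,E_n^\rho(y,z).$$
No face of $K'$ contains both $y$ and $z$. With the other variables fixed, $U_n[K']$ is thus a product of a function of $y$ and a function of $z$, each bounded by $1$. The integral of the right side over a box is therefore at most $\int\|E_n^\rho\|\,d\rho$ in absolute value. This tends to zero by $(\mathrm E_l)$ and Hölder's inequality. Since $U_n[K']\kappa\to W[K']\kappa$ weak-*, the claim follows.

*Step 2: a trace inequality.* Let $X,Y$ be self-adjoint Hilbert–Schmidt operators. Put $E=X-Y$ and $J=YE+EY$. Expanding and using $\|J\|_2\le2\|YE\|_2$ gives
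$$\begin{aligned}\operatorname{tr}\big(X^4-4XY^3+3Y^4\big)&=\|J\|_2^2+2\|YE\|_2^2+2\operatorname{tr}(JE^2)+\|E^2\|_2^2\\&\ge\tfrac32\|J\|_2^2-2\|J\|_2\|E^2\|_2+\|E^2\|_2^2\ \ge\ \tfrac13\operatorname{tr}E^4.\end{aligned}\tag{9}$$

*Step 3: proof of $(\mathrm E_l)$.* We use induction on $l$. Let $c=t(\Delta_l*C_4,W)$. Then
$$\int\operatorname{tr}\big((X_n^\rho)^4\big)\,d\rho=t(\Delta_l*C_4,F_n)\to c.$$
For $l\ge1$ this is (a). For $l=0$ it follows from the counting lemma [20, Lemma 10.23], by which the $C_4$-densities of two graphons differ by at most four times their cut distance.

Let $K^0$ be the union of four simplices $\rho y_1,\dots,\rho y_4$, where $|\rho|=l$. Let $K^1$ be its union with the simplex $\rho y_1y_2$. By (R1), each collapses to a simplex and isolated vertices, using only maximal faces with at most $l+1$ vertices. By Step 1 and the induction hypothesis, both are good. For $l=0$ no collapse is needed. With $\kappa_{ab}=\kappa(y_a,y_b|\rho)$, we obtain
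$$\int\operatorname{tr}\big((Y_n^\rho)^4\big)\,d\rho=\int U_n[K^0]\,\kappa_{12}\kappa_{23}\kappa_{34}\kappa_{41}\to c,$$
$$\int\operatorname{tr}\big(X_n^\rho(Y_n^\rho)^3\big)\,d\rho=\int U_n[K^1]\,\kappa_{23}\kappa_{34}\kappa_{41}\to c.$$
Integrating (9) over $\rho$ proves $(\mathrm E_l)$.

So $(\mathrm E_l)$ holds for all $l\le k$, and Step 1 shows that every reducible $K$ as in the statement is good. ∎

**(a) implies (c).** This part uses only (8). We argue by downward induction on $j$, assuming $\Sigma_{j+1}(W)\subseteq\Sigma_{j+1}^\infty$. For $j=m$ this assumption is trivial.

Let $g\in C_c(\mathbb R\setminus\Sigma_{j+1}^\infty)$, and let $Z$ be a closed neighborhood of $\Sigma_{j+1}^\infty$ disjoint from $\operatorname{supp}g$. All spectra lie in $[-M,M]$, so $\Sigma_{j+1}(F_n)\subseteq Z$ for large $n$. Take $\Phi$ from Lemma 2, and let $\Psi$ be obtained from $\Phi/j!$ by replacing each $t(K,\cdot)$ with $t(\Delta_j*K,\cdot)$. By (2), (5) and Lemma 2(1),
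$$|\mu_j^{F_n}(g)-\Psi(F_n)|\le\varepsilon,\qquad|\mu_j^W(g)-\Psi(W)|\le\varepsilon.$$
By (R2) and (8), $\Psi(F_n)\to\Psi(W)$. Since $\varepsilon$ is arbitrary, $\mu_j^{F_n}(g)\to\mu_j^W(g)$. For $j=0$ this is (3). For $j\ge1$, Proposition 2(2) then gives (3).

If $\lambda\notin\Sigma_j^\infty$, choose $g\ge0$ in $C_c(\mathbb R\setminus\Sigma_j^\infty)$ with $g(\lambda)>0$. Then $\mu_j^{F_n}(g)=0$ for large $n$, so $\mu_j^W(g)=0$. Proposition 1 gives $\lambda\notin\Sigma_j(W)$. This completes the induction.

**(c) implies (b).** Take $m=l+1$, $j=l$ and $(\alpha,\beta,\gamma)=(0,1,0)$. Then $\Sigma_m^\infty\subseteq\{0\}$, so (3) gives (b).

**(b) implies (a).** For any complexon $U$, we have $\|T_1(U)\|_2\le1$ and $\operatorname{tr}T_1(U)^4=t(C_4,U)$. Let $g(s)=s^4\chi(s)$, where $\chi\in C_c(\mathbb R\setminus\{0\})$ takes values in $[0,1]$ and equals $1$ for $\delta\le|s|\le1$. Then
$$|\operatorname{tr}g(T_1(U))-t(C_4,U)|\le\delta^2.$$
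By (2), the measures for $T_{l+1}$ satisfy $|l!\,\mu_l^V(g)-t(\Delta_l*C_4,V)|\le\delta^2$, both for $V=F_n$ and for $V=W$. Condition (b) and Proposition 2(2), with $Z=\{0\}$, give $\mu_l^{F_n}(g)\to\mu_l^W(g)$. Letting $\delta\to0$ proves (a). ∎

**Proof of Corollary 1.** Since $\Sigma_1(W)\subseteq\Sigma_1^\infty$, Proposition 1 shows that $\lambda$ in part 1 is isolated and has finite multiplicity. Apply (3) with $j=0$ to continuous functions above and below the indicator of $(\lambda-\delta,\lambda+\delta)$, equal to $1$ at $\lambda$ and supported near it. Both traces tend to $r$, which proves part 1.

By Proposition 2(1), the accumulation points of eigenvalues form the set $\Sigma_0^\infty$. By (c), this set contains $\operatorname{spec}H_m(W)\cup\Sigma_1^\infty$. If $\lambda$ lies outside the union, take $g\ge0$ supported outside the union and equal to $1$ near $\lambda$. Then $\operatorname{tr}g(H_m(F_n))\to0$, so $\lambda$ is not an accumulation point.

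Finally, (c) applies to every subsequence. Each point of $\operatorname{spec}H_m(W)$ is therefore a limit of eigenvalues along the whole sequence. The criterion for Hausdorff convergence follows by compactness of $[-M,M]$. ∎

## Appendix D: Proof of Theorem 2

*Step 1: concentration of all links.* We claim that almost surely, for every $K$ and $j$,
$$\max_\rho\big|t(K,F_n^\rho)-t(K,W^{\xi_\rho})\big|\to0,\tag{10}$$
where $\rho$ runs over the ordered faces of $F_n$ with $j$ vertices.

Let $K$ have $v\ge1$ vertices and fix $\rho$. Condition on $\xi_\rho$ and on the $\theta_\sigma$ with $\sigma\subseteq\rho$, in such a way that $\rho$ is a face. An injective map from the vertices of $K$ to $[n]\setminus\rho$ is a homomorphism into the link with conditional probability $t(K,W^{\xi_\rho})$. All other maps form a fraction $O(1/n)$ of the total.

Group the remaining random variables by the largest vertex outside $\rho$ in their index. The groups are independent, and changing one changes $t(K,F_n^\rho)$ by at most $v/n$. By the bounded differences inequality [22], a deviation of at least $s$ from the conditional mean has probability at most $2\exp(-2s^2n/v^2)$. A union bound over at most $n^j$ tuples and the Borel–Cantelli lemma give (10).

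For marginals and $j\le k+1$, we have $t(K,\overline W^{\rho})=t(K^+,W^\rho)$. Here $K^+$ extends each face of $K$ with $k+2-j$ vertices to a simplex with $d+1-j$ vertices, using separate new vertices for each face. The same identity holds for $F_n$. So (10) holds for the marginals, and the rest of the proof applies to them unchanged.

The case $j=0$ of (10) gives (8). By Appendix C, statement (c) of Theorem 1 holds along every subsequence.

*Step 2: no exceptional links.* By (5), the inclusion $\Sigma_0(W^x)\subseteq\Sigma_j(W)$ holds outside a $w_j$-null set of $x\in[0,1]^j$. The probability that $\rho$ is a face and $\xi_\rho$ lies in this set is the integral of $w_j$ over it, which is zero. Thus, almost surely, for all $n$ and all faces $\rho$ with $j\le m$ vertices,
$$\Sigma_0(W^{\xi_\rho})\subseteq\Sigma_j(W).\tag{11}$$
Fix an outcome satisfying (10) and (11). We prove $\Sigma_j^\infty\subseteq\Sigma_j(W)$ by downward induction, starting from the trivial case $j=m+1$.

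Let $\lambda\notin\Sigma_j(W)$. Choose a closed neighborhood $Z$ of $\Sigma_j(W)$ and a nonnegative $g\in C_c(\mathbb R\setminus Z)$ that equals $1$ on an open interval $I\ni\lambda$. By induction, $\Sigma_{j+1}(F_n)\subseteq Z$ for large $n$. Take $\Phi$ from Lemma 2 with $\varepsilon=\frac14$. For large $n$, simultaneously for all faces $\rho$ with $j$ vertices,
$$\operatorname{tr}g\big(H_{m-j}(F_n^\rho)\big)\le\Phi(F_n^\rho)+\tfrac14\le\Phi(W^{\xi_\rho})+\tfrac12\le\operatorname{tr}g\big(H_{m-j}(W^{\xi_\rho})\big)+\tfrac34=\tfrac34.$$
The middle inequality uses (10), and the last two steps use (11). An eigenvalue in $I$ would make the left side at least $1$. Hence $\Sigma_j(F_n)\cap I=\emptyset$ for large $n$, and $\lambda\notin\Sigma_j^\infty$.

Together with (c), this shows that $\Sigma_j^\infty=\Sigma_j(W)$ along every subsequence. By compactness, $\Sigma_j(F_n)\to\Sigma_j(W)$ in Hausdorff distance. Propositions 1 and 2(1) give convergence of the spectra, and (3) gives part 2. ∎

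## Appendix E: Proof of Theorem 3

Let $\omega$ be a word, and let $\|\cdot\|_{(n)}$ be the norm of $L^2(u_{n,m}\,dx)$. By Lemma 1(1),
$$\langle\mathbf s_n,\omega\mathbf s_n\rangle=\int U_n[K_\omega]\,\mathbf X_n(x)\mathbf X_n(y).$$
The function $U_n[K_\omega]$ is bounded by both $u_{n,m}(x)$ and $u_{n,m}(y)$. By the Cauchy–Schwarz inequality, replacing $\mathbf X_n$ by $\mathbf X$ changes the integral by at most
$$\|\mathbf X_n-\mathbf X\|_{(n)}\big(\|\mathbf X_n\|_{(n)}+\|\mathbf X\|_{(n)}\big)\to0.$$
The function $\mathbf X(x)\mathbf X(y)$ is integrable and $K_\omega$ is reducible. Lemma 3 therefore gives $\langle\mathbf s_n,\omega\mathbf s_n\rangle\to\langle\mathbf X,\omega\mathbf X\rangle$.

Every power of $G$ is a linear combination of words, so all moments of $e_{F_n,\mathbf s_n}$ converge to those of $e_{W,\mathbf X}$. These measures are supported in $[-M,M]$, and hence converge weakly. ∎
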